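# FedTally: The Price of Model Aggregation in Semi-Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-asynchronous federated server either adds buffered updates to its model (gradient aggregation) or replaces its model by an average of buffered models (model aggregation). In experiments, the two differ markedly only when updates are stale and data are heterogeneous. We determine the minimax complexity of both strategies, for nonconvex and for strongly convex objectives. With $N$ clients and buffer size $K$, model aggregation multiplies the cost of heterogeneity by $\Theta(N/K)$ and changes nothing else. No choice of weights, learning rates or momentum avoids this factor.

Our main technical result is that the bound is attained, up to $O(\log^2N)$, by a plain averaging server and clients that store $O(1)$ vectors. The method, FedTally, sums the clients' vectors exactly under an arbitrary unknown schedule. Each message holds one vector and a header whose size does not depend on the dimension. It also gives exact averaging on time-varying directed networks in $O(N\log^2N)$ expected rounds. The earlier bounds we know with $O(1)$ vectors per node are quadratic or worse.

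## 1 Introduction

Federated learning trains one model on data held by many clients [1]. In semi-asynchronous federated learning (SAFL), clients work at their own pace and the server aggregates whenever $K$ uploads have arrived [2]. Most uploads are therefore computed from an outdated global model.

Li, Gui, Deng, Meng and Wu [3] report a sharp interaction in this setting. With staleness alone or heterogeneity alone, gradient and model aggregation differ by at most 0.5 points of accuracy. With both, they differ by 11.52 points. Their method, FedQS, adapts learning rates, momentum and weights to improve both strategies. Its guarantees are upper bounds with non-vanishing error terms, so they leave open whether a better method could close the gap.

Answering this raises three challenges. 1) **No separating lower bound.** Under the two strategies, clients compute equally many gradients and send equally many messages. 2) **No place to accumulate.** An averaging server forgets each global model after one round, and a client does not know who will receive its upload. 3) **Limited memory.** Clients could forward everything they hear, but storing $N$ copies of a large model is impractical.

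We address these with a lower bound and a matching method, FedTally. Its key idea is that *duplicates can be counted and cancelled afterwards, so they need not be prevented*. A client spreads copies of its vector for a short time, and randomly chosen clients add them to running sums. The sender later learns how many copies were added and subtracts that many from its own balance. When the count is one, the sender is finished.

Our results are as follows.

- **Exact summation** (Theorem 4.1). FedTally sums $N$ vectors through an averaging server in $O((N/K)\log^2N)$ expected epochs, with $O(1)$ vectors per client.
- **The size of the gap** (Theorems 4.2 and 4.3). Table 1 gives both minimax complexities. Neither has an error floor.
- **Accuracy loss** (Proposition 4.4). If clients keep no vectors between jobs, model aggregation can fail on a schedule where FedSGD succeeds.
- **Time-varying networks** (Theorem 5.1). The worst-case communication complexity of optimization on time-varying directed networks is linear in $N$, up to $\log^2N$, even with $O(1)$ vectors per node.

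## 2 Background & Motivation

**Limitations of Existing Theory.** Optimal time complexities for asynchronous training are known when the server may keep state [4, 5]. The graph-oracle lower bounds of [6] use only the depth and size of the computation, and do not detect the gap studied here. Our lower bound borrows the device of splitting a chain function among machines, due to Arjevani and Shamir [7] and applied to networks by Scaman et al. [8]. We use the nonconvex chain of Carmon et al. [9]. Work on distributed averaging is compared in Section 5.

**SAFL Basics.** There are $N\ge2$ clients, and the objective is $F=\frac1N\sum_iF_i$ on $\mathbb R^d$. The buffer size is $K\le N$. We write $m=\lceil N/K\rceil$, which is the staleness in rounds, up to rounding, when clients have equal speeds.

A *schedule* is a sequence $S_1,S_2,\dots$ of $K$-element sets of clients, one per round. The rounds are divided into consecutive finite blocks called *epochs*, and every client appears at least once in each epoch. An epoch thus represents the job time of the slowest client. The schedule is fixed in advance and is unknown to the algorithm.

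In round $t$, each client $i\in S_t$ makes a *contact*:

1. It hands in its pending upload $U_i$.
2. It downloads the latest global message $W_{t-1}$ and the epoch number.
3. It runs a *job*, which evaluates $\nabla F_i$ at most $E$ times and prepares the next upload.

The server then publishes $W_t$. Initially, $W_0$ and all pending uploads are zero. This formalizes the non-waiting protocol of [3, Appendix B], with distinct clients in each buffer.

**Aggregation Strategies.** The two basic servers are
$$\text{gradient: } W_t=W_{t-1}+\frac1K\sum_{i\in S_t}U_i,\qquad\qquad \text{model: } W_t=\frac1K\sum_{i\in S_t}U_i. \tag{1}$$
Messages consist of *vectors* in $\mathbb R^d$ and auxiliary *scalars*. Our upper bounds use exactly the servers (1).

Our lower bounds cover all randomized *zero-respecting* algorithms [9]. This means that every vector a client forms is supported on coordinates that were nonzero in vectors it has downloaded or gradients it has computed. A gradient-aggregation server may use the supports of all past uploads. A model-aggregation server may use only those of the current buffer. Scalars are unrestricted everywhere. The class therefore allows momentum, control variates, clipping, and weights that depend on the whole history, including those of FedQS.

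**Key Observation.** Suppose the clients have nearly equal speeds. Under model aggregation, a client then hears only from those who arrive just before it. The system behaves like a ring of about $m$ groups, although every client talks to the same server. Identical clients do not need to cross this ring, while heterogeneous clients must cross it repeatedly.

**Table 1.** Minimax number of epochs, up to constants and rounding. Here $\delta$ measures heterogeneity. In the nonconvex case $Q(\lambda)=\lambda\Delta/\varepsilon^2$, and in the strongly convex case $Q(\lambda)=\sqrt{\lambda/\mu}\,\log(1/\varepsilon)$.

| Stale updates | Heterogeneous data | Gradient aggregation | Model aggregation |
|---|---|---|---|
| no ($m=1$) | no | $Q(L)/E$ | $Q(L)/E$ |
| yes | no | $Q(L)/E$ | $Q(L)/E$ |
| no ($m=1$) | yes | $Q(L)/E+Q(\delta)$ | $Q(L)/E+Q(\delta)$ |
| yes | yes | $Q(L)/E+Q(\delta)$ | $Q(L)/E+m\,Q(\delta)$ |

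## 3 Design of FedTally

### 3.1 System overview

Client $i$ starts with a vector $v_i$, and all clients must learn $\sum_iv_i$. They know $N$, $K$ and their own index, and they share random bits that are independent of the schedule.

Each client keeps a *balance* $r_i$, initially $v_i$, and an *inbox* $b_i$, initially zero. All clients know a set $H$ of *holders*, initially everyone. The protocol runs in *stages*. Between stages, the inboxes are zero and
$$\sum_ir_i=\sum_iv_i,\qquad r_i=0\ \text{ for } i\notin H. \tag{2}$$

A stage draws a fresh random set $C$ of *collectors* and runs one or more *phases*. Each phase copies balances into collectors' inboxes (Mod②) and then settles the accounts (Mod③). Both steps rely on a relay mechanism (Mod①). Once $|H|\le3$, the remaining balances are relayed to everyone and added.

### 3.2 Relay through the averaging server (Mod①)

A *slot of radius $s$* consists of $2s+1$ active epochs followed by two silent epochs. Uploads prepared in silent epochs are zero.

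To *relay* a vector $v$ from one source, every client that knows $v$ prepares the upload $(v,1)$ at each contact in an active epoch. All others prepare $(0,0)$. A client that downloads $(y,\theta)$ with $\theta>0$ recovers $v=y/\theta$.

A table of bits is relayed in the same way, with all entries in parallel. Each client uploads 1 in the entries it knows to be 1, and reads a positive average as 1.

### 3.3 Random absorption (Mod②)

Let $k=|H|\ge4$. There are two kinds of stage.

**Dense stage ($k\ge10m$).** Each client joins $C$ independently with probability $1/K$. There is one phase, which uses a slot of radius 0.

At its first contact in the slot, each holder $j$ prepares the upload $r_j$ together with the $N$-bit indicator of $j$. All other uploads are zero. At every contact in the slot, a collector adds $K$ times the downloaded vector to its inbox. The indicators tell it whose balances it has *absorbed*.

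**Sparse stage ($k<10m$).** Let $C$ be a uniformly random set of $\lfloor k/4\rfloor$ clients, and put
$$s=\lceil24m/k\rceil,\qquad \ell=\lceil\log_2k\rceil .$$
There are $24\ell$ phases. In each phase the holders take turns, and holder $j$ relays its current balance in its own slot of radius $s$.

For each slot, a common exponent $X$ is drawn uniformly from $\{1,\dots,\ell\}$. Each collector reached by the relay makes one independent decision: with probability $2^{-X}$ it absorbs $r_j$ into its inbox. The source counts as reached. Guessing a scale to isolate one element of an unknown set is the idea of [10, 11].

The $k$ short relays together take only $O(m)$ epochs, the same order as one broadcast. Each of them is nevertheless likely to meet a collector.

### 3.4 Tally and cancellation (Mod③)

Let $a_{jc}=1$ if collector $c$ absorbed $r_j$ in the current phase, and $a_{jc}=0$ otherwise. The phase ends by relaying this table in a slot of radius $m$. Every client then knows the counts $n_j=\sum_ca_{jc}$, and each holder sets
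$$r_j\leftarrow(1-n_j)\,r_j. \tag{3}$$

At the end of the stage, each client adds its inbox to its balance and clears the inbox. The new holder set is
$$H'=C\cup\{j\in H:\ n_j\ne1\text{ in every phase of the stage}\}. \tag{4}$$

For optimization, client 1 runs a method that mostly uses $\nabla F_1$ and occasionally needs $\nabla F$ (Lemma B.3). FedTally supplies each full gradient.

## 4 Convergence analysis of FedTally

### 4.1 Assumptions

1. Each $\nabla F_i$ is $L$-Lipschitz.
2. Each $\nabla(F_i-F)$ is $\delta$-Lipschitz, where $0<\delta\le L$.
3. One of the following holds.
   - **Nonconvex case.** $F(0)-\inf F\le\Delta$. A *solution* is a point with $\|\nabla F(x)\|\le\varepsilon$. We put $Q(\lambda)=\lambda\Delta/\varepsilon^2$.
   - **Strongly convex case.** Each $F_i$ is $\mu$-strongly convex, $2\mu\le\delta$, and $\varepsilon\le(\mu/L)^2$. A *solution* satisfies $F(x)-F^*\le\varepsilon(F(0)-F^*)$. We put $Q(\lambda)=\sqrt{\lambda/\mu}\,\log(1/\varepsilon)$.
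4. $Q(\delta)$ exceeds a sufficiently large absolute constant.

Let $T_{\rm grad}$ and $T_{\rm model}$ be the least worst-case expected numbers of epochs in which a zero-respecting algorithm makes some client output a solution. The worst case is over dimensions, objectives and schedules. All implied constants are absolute.

### 4.2 Convergence guarantees

**Theorem 4.1 (Exact Summation).** *On every schedule, FedTally with the averaging server in (1) gives every client the exact sum $\sum_iv_i$. Its expected duration is $O(m\log(2m)\log N)$ epochs. Each upload holds one vector and $O(N^2)$ bits. Each client stores $O(1)$ vectors and $O(N^2)$ bits.*

**Theorem 4.2 (Gradient Aggregation).** *Under the assumptions of Section 4.1,*
$$T_{\rm grad}=\Theta\big(Q(L)/E+Q(\delta)\big).$$
*The upper bound uses one vector per message and $O(1)$ vectors per client.*

**Theorem 4.3 (Model Aggregation).** *Under the same assumptions,*
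$$T_{\rm model}=\Theta\big(Q(L)/E+m\,Q(\delta)\big).$$
*Moreover:*

*(a) With the message and memory sizes of Theorem 4.1, a solution is found in $O\big(Q(L)/E+m\log(2m)\log N\cdot Q(\delta)\big)$ expected epochs.*

*(b) Number the contacts in round order. Take any schedule in which consecutive contacts of each client are between $N-J$ and $N+J$ positions apart, where $N\ge16(J+2K)$. There is an objective on which every zero-respecting model-aggregation algorithm needs $\Omega\big(N^2Q(\delta)/(J+2K)\big)$ contacts.*

**Proposition 4.4 (Accuracy Loss).** *Let $N=mK$ with $m$ divisible by 3, and let $\mu,\zeta>0$. There are a schedule with equal participation and quadratics with $\nabla^2F_i=\mu I$ and $\|\nabla F_i-\nabla F\|\le\zeta$ for which the following hold.*

*(a) Under zero-respecting model aggregation, if clients keep no vector from one job to the next, every published model $x$ satisfies $F(x)-F^*\ge\zeta^2/(18\mu)$.*

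*(b) Under gradient aggregation, FedSGD with step $0<\gamma\le1/(4m\mu)$ satisfies $\limsup_t\|W_t-x^*\|\le4\gamma m\zeta$. Here FedSGD uploads $-\gamma\nabla F_i$, evaluated at the downloaded model.*

**Remark 4.5.** The ratio of the two complexities is
$$\frac{T_{\rm model}}{T_{\rm grad}}=\Theta\Big(\min\Big\{m,\ 1+mE\,\frac{Q(\delta)}{Q(L)}\Big\}\Big).$$
Staleness and heterogeneity enter through a product, which agrees with the pattern reported in [3]. More local steps widen the gap, up to the factor $m$.

**Remark 4.6.** The non-vanishing terms in [3] are attributed there to SAFL itself. In our model, both strategies converge linearly to the exact optimum of a strongly convex objective. Proposition 4.4 does give an error floor for model aggregation that adapts only learning rates, within-job momentum and weights.

**Remark 4.7.** Step (3) can enlarge a balance, but all its coefficients are integers. With fixed-point inputs and an exact server sum, clients may therefore store balances modulo any integer that exceeds the range of the true total. No precision is lost.

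## 5 Extension to time-varying networks

The sparse stage needs nothing from the network except that a relayed message keeps spreading. It therefore also works without a server.

Consider $N$ indexed nodes with shared randomness, and an unknown sequence of directed graphs fixed in advance. In each round, every node sends one message to all its out-neighbors, without knowing who they are. The rounds form consecutive blocks of known length $B$, and the union of the graphs in each block is strongly connected. Local computation is free.

**Theorem 5.1.** *In this model, all nodes can compute $\sum_iv_i$ exactly in $O(BN\log^2N)$ expected rounds, with the message and memory sizes of Theorem 4.1. Under the assumptions of Section 4.1, a solution is found in $O(BN\log^2N\cdot Q(\delta))$ expected rounds. Every zero-respecting algorithm needs $\Omega(BN\,Q(\delta))$ rounds on some instance.*

**Table 2.** Worst-case bounds for averaging vectors, to accuracy $\varepsilon$ or exactly.

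| Method | Network | Rounds | Vectors per node |
|---|---|---|---|
| Local averaging [12] | undirected, time-varying | $O(BN^2\log\frac1\varepsilon)$ | $O(1)$ |
| Accelerated consensus [13] | undirected, fixed | $O(N\log\frac1\varepsilon)$ | $O(1)$ |
| Push-sum [14] | directed, time-varying | $N^{O(BN)}\log\frac1\varepsilon$ | $O(1)$ |
| Flooding one input at a time (cf. [15]) | directed, time-varying | $O(BN^2)$ | $O(1)$ |
| Network coding [16] | time-varying, $B=1$ | $O(N)$ | $N$ |
| **FedTally** | directed, time-varying | $O(BN\log^2N)$ | $O(1)$ |

Network coding can reduce the memory of relays to one packet [17], but a decoder still collects $N$ packets. The optimal gossip-based method for strongly convex problems [18] takes $O(\chi\sqrt{L/\mu}\log(1/\varepsilon))$ rounds. Its network condition number $\chi$ is of order $N^2$ on time-varying paths. Theorem 5.1 with $\delta=L$ replaces $\chi$ by $N\log^2N$ and allows directed links. Unlike gossip, it needs indices, randomness and a header.

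## 6 Conclusions

In the worst case, the single vector stored by a gradient-aggregation server is worth a factor $N/K$ in the cost of heterogeneity. Client-side adaptation cannot recover this factor. By counting and cancelling duplicates, clients with $O(1)$ vectors of memory lose at most a further $O(\log^2N)$. It remains open whether the logarithms can be removed at this memory size, and whether the header can be made polylogarithmic.

## Appendix A. Discussion

**Scope of the lower bound.** The factor $N/K$ is a worst case over schedules. Theorem 4.3(b) shows that it survives perturbations of $O(K)$ positions per job, but it may be smaller on well-mixed schedules. We ran no experiments and do not predict the size of the accuracy gap in [3].

The bound assumes one download per job and a server that keeps no vector between rounds. A server that caches client models, or mixes in its previous model, falls under the lower bound of Theorem 4.2 instead.

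**Limitations of FedTally.** We assume exact local gradients, a schedule independent of the algorithm's coins, and no permanent dropouts. The header is negligible only for large models. For the 100 clients and ResNet-18 of [3], it has about $10^4$ entries, against about $10^7$ parameters. Theorem 5.1 does not settle scalar consensus with short messages.

## Appendix B. Proof details

### B.1 Proof of Theorem 4.1

We first prove two lemmas.

**Lemma B.1 (Relay).** *Different slots do not interfere. A relay in a slot of radius $s$ reaches at least $\min\{N,1+sK\}$ clients. The set reached depends only on the schedule, the source and the epochs occupied by the slot.*

*Proof.* An upload prepared in epoch $e$ is handed in by the end of epoch $e+1$. The global message containing it is downloaded only in the following round, hence by epoch $e+2$. The two silent epochs therefore confine all nonzero traffic to its own slot. The last claim holds because the relay rule is deterministic and ignores the value of $v$.

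Call a client *informed* from the first contact in the slot at which it knows $v$. The source is informed after one epoch. We show that any two further active epochs inform either everyone or at least $K$ new clients.

In the first of the two epochs, some informed client hands in an upload, say in round $t_0$. Then $W_{t_0}$ carries $v$. If every later global message in these two epochs carries $v$, then every client downloads $v$ during the second epoch.

Otherwise, let $t_1>t_0$ be the first round whose message does not carry $v$. None of the $K$ clients in $S_{t_1}$ was informed before round $t_1$, since its upload would have carried $v$. All of them download $W_{t_1-1}$, which does carry $v$. ∎

The same argument applies to each entry of a bit table. In particular, a slot of radius $m$ delivers the whole table to every client.

**Lemma B.2 (One stage).** *A stage preserves (2) and lasts $O(m\log(2m))$ epochs. Conditionally on all earlier stages, $\mathbb E|H'|\le\frac34|H|$.*

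*Proof.* **Invariant.** In each phase, the inboxes gain $n_jr_j$ in total from holder $j$, and (3) removes exactly this amount from its balance. So $\sum_i(r_i+b_i)$ is unchanged. If $n_j=1$ in some phase, $r_j$ becomes zero and stays zero until the inboxes are emptied. Only collectors have nonzero inboxes. Hence (2) holds for $H'$. By Lemma B.1 every client knows $H'$, and so knows the timetable of the next stage.

Now condition on the earlier stages. This fixes $H$, its size $k$, and the timetable of the current stage. The timetable does not depend on $C$ or on this stage's other coins.

**Dense stage.** The duration is $3+(2m+3)$ epochs. Holder $j$ hands in its balance in a round $t$ determined by the schedule. Exactly the clients of $S_{t+1}$ download $W_t$, so $n_j=|S_{t+1}\cap C|$. This count is binomial with parameters $K$ and $1/K$, and therefore equals 1 with probability at least $1/e$. Since $k\ge10m$,
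$$\mathbb E|H'|\le N/K+(1-1/e)k\le(1/10+1-1/e)k\le3k/4 .$$

**Sparse stage.** We have $ks\le24m+k$ and $k<10m$. One phase thus lasts
$$k(2s+3)+(2m+3)\le100m+3$$
epochs, and there are $24\ell=O(\log(2m))$ phases.

Fix a holder $j$, and let $R_h$ be the set reached by its relay in phase $h$. By Lemma B.1, these sets are deterministic under our conditioning, and $|R_h|\ge\min\{N,24N/k\}$. If $R_h$ contains every client, it meets $C$. Otherwise, since $|C|\ge k/8$,
$$\Pr(R_h\cap C=\emptyset)\le(1-|R_h|/N)^{|C|}\le e^{-3}.$$
By Markov's inequality, with probability at least $1-2e^{-3}$, the set $C$ meets $R_h$ in at least $12\ell$ phases.

Condition on such a $C$, and consider a phase with $n=|R_h\cap C|\ge1$. Because $n\le k/4$, the value $\lceil\log_2n\rceil+1$ lies in $\{1,\dots,\ell\}$. The exponent $X$ takes this value with probability $1/\ell$. In that case $p=2^{-X}$ satisfies $np\in(\frac14,\frac12]$, and exactly one collector absorbs with probability
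$$np(1-p)^{n-1}\ge np(1-np)\ge3/16 .$$

Given $C$, the counts in different phases are independent. Therefore
$$\Pr(n_j\ne1\text{ in every phase})\le2e^{-3}+\Big(1-\frac3{16\ell}\Big)^{12\ell}\le2e^{-3}+e^{-9/4}<\frac14 .$$
By (4), $\mathbb E|H'|\le k/4+k/4$. ∎

*Proof of Theorem 4.1.* Let $Z_u$ be the number of holders after $u$ stages, with $Z_u=0$ if fewer than $u$ stages are run. Lemma B.2 gives $\mathbb EZ_u\le N(3/4)^u$. Stage $u+1$ is run only if $Z_u\ge4$, which has probability at most $\min\{1,N(3/4)^u\}$. The expected number of stages is thus $O(\log N)$.

At the end, at most three balances are relayed with radius $m$. By (2), their sum is $\sum_iv_i$. A client needs only its balance, its inbox, the messages in transit, the current table and $O(N)$ further bits. ∎

### B.2 Proof of the upper bounds in Theorems 4.2 and 4.3

**Lemma B.3 (Outer method).** *A deterministic zero-respecting method that stores $O(1)$ vectors finds a solution with $O(Q(\delta))$ evaluations of $\nabla F$ and $O(Q(L))$ evaluations of $\nabla F_1$. The order of the evaluations is fixed in advance, apart from early stopping.*

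*Proof.* **Strongly convex case.** We use accelerated extragradient sliding [19]. It applies to a $\mu$-strongly convex sum $p+q$, where $q$ is convex and $L_q$-smooth, $p$ is $L_p$-smooth and possibly nonconvex, and $\mu\le L_p\le L_q$. It is a linear-span method with $O(1)$ stored vectors and inner loops of prescribed length. It reduces the objective gap by a factor $\varepsilon$ using
$$O\Big(\sqrt{L_p/\mu}\,\log\frac{L_q}{\mu\varepsilon}\Big)\text{ gradients of }p\quad\text{and}\quad O\Big(\sqrt{L_q/\mu}\,\log\frac{L_q}{\mu\varepsilon}\Big)\text{ gradients of }q .$$
Take $q=F_1$ and $p=F-F_1$, and use $\varepsilon\le(\mu/L)^2$.

**Nonconvex case.** We use corrected local steps in the spirit of [20]. From an anchor $z$, initially 0, evaluate $\nabla F(z)$ and set $x=z$. Repeat the following $P=\lceil L/(2\delta)\rceil$ times. Compute
$$g=\nabla F_1(x)-\nabla F_1(z)+\nabla F(z).$$
If $\|g\|\le3\varepsilon/4$, output $x$. Otherwise replace $x$ by $x-\frac{\varepsilon}{2L}\frac g{\|g\|}$. The last point becomes the next anchor.

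Whenever $g$ is computed, $\|x-z\|\le(P-1)\varepsilon/(2L)\le\varepsilon/(4\delta)$. Hence $\|g-\nabla F(x)\|\le\varepsilon/4$, and any output is a solution. Each step lowers $F$ by at least
$$\frac{\varepsilon}{2L}\cdot\frac\varepsilon2-\frac L2\Big(\frac{\varepsilon}{2L}\Big)^2=\frac{\varepsilon^2}{8L}.$$
So there are at most $8Q(L)$ steps and at most $1+16Q(\delta)$ anchors. ∎

Client 1 runs this method. Its own gradient evaluations take $O(Q(L)/E+Q(\delta))$ epochs. Each evaluation of $\nabla F$ needs one broadcast, one epoch in which all clients compute a gradient, and one summation.

Under gradient aggregation, a broadcast or a summation takes one slot of radius 0. Each sender uploads its vector once. In the third epoch all uploads have been handed in, so every client downloads the same message. The desired sum is $K$ times the change in this message since the previous slot. This proves the upper bound in Theorem 4.2.

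Under model aggregation, a broadcast takes $2m+3$ epochs by Lemma B.1. If messages may hold $N$ vectors, all $N$ gradients can be relayed side by side in the same time. This gives $T_{\rm model}=O(Q(L)/E+mQ(\delta))$. Using Theorem 4.1 with fresh coins for each summation gives part (a). ∎

### B.3 Proof of the lower bounds in Theorems 4.2 and 4.3

The *progress* $\operatorname{prog}(x)$ of a vector is the largest index of a nonzero coordinate, with $\operatorname{prog}(0)=0$.

**Lemma B.4 (Split chain).** *There is an absolute constant $c>0$ with the following property. Let $\lambda\in[\delta,L]$ and $M=\lfloor cQ(\lambda)\rfloor$, and let $A_1,\dots,A_M$ be sets of at least $N/8$ clients each. There are functions $F_i$ on $\mathbb R^M$ that satisfy Assumptions 1 and 3, such that:*

*(i) $\nabla(F_i-F)$ is $\lambda$-Lipschitz, and $F_i=F$ if every $A_j$ contains all clients;*

*(ii) every solution has progress $M$;*

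*(iii) if $\operatorname{prog}(x)=j-1$, then $\operatorname{prog}(\nabla F_i(x))\le j$, with equality only if $i\in A_j$.*

*Proof.* Put $\omega_{ij}=N/|A_j|$ for $i\in A_j$, and $\omega_{ij}=0$ otherwise. These weights lie in $[0,8]$, and their average over $i$ is 1.

**Nonconvex case.** Carmon et al. [9, Lemmas 1–3] construct a function $f=\sum_{j=1}^Mh_j$ with the following properties.

- The term $h_1$ depends only on $x_1$.
- For $j\ge2$, the term $h_j$ depends only on $(x_{j-1},x_j)$ and vanishes when $|x_{j-1}|\le1/2$.
- The second derivatives of all $h_j$ are bounded by an absolute constant.
- $f(0)-\inf f\le12M$, and $\|\nabla f(x)\|>1$ whenever $x_M=0$.

Each coordinate occurs in at most two terms. Hence any combination of the $h_j$ with coefficients in $[-8,8]$ is $c_1$-smooth, for an absolute constant $c_1$. Let $\alpha=\lambda/c_1$ and
$$F_i(x)=\frac{\varepsilon^2}{\alpha}\sum_{j=1}^M\omega_{ij}\,h_j(\alpha x/\varepsilon).$$
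Smoothness, (i) and (iii) follow directly. Property (ii) holds because $\nabla F(x)=\varepsilon\nabla f(\alpha x/\varepsilon)$. The initial gap is at most $12M\varepsilon^2/\alpha$, which is at most $\Delta$ when $c\le1/(12c_1)$.

**Strongly convex case.** Let $\alpha=\lambda/66$, and let $q\in(0,1)$ solve $\alpha(1-q)^2=\mu q$. With the convention $x_0=1$, put
$$F_i(x)=\frac\mu2\|x\|^2+\frac\alpha2\Big[\sum_{j=1}^M\omega_{ij}(x_{j-1}-x_j)^2+(1-q)x_M^2\Big].$$
The Hessian has eigenvalues in $[\mu,\mu+33\alpha]\subseteq[\mu,L]$, and $\|\nabla^2(F_i-F)\|\le32\alpha$. This gives (i), and (iii) is clear from the formula.

Substitution shows that the minimizer of $F$ is $x_j^*=q^j$. Also $F(0)-F^*\le\alpha/2\le L/2$, and
$$\log(1/q)\le q^{-1/2}-q^{1/2}=\sqrt{\mu/\alpha}.$$
If $x_M=0$, strong convexity gives
$$\frac{F(x)-F^*}{F(0)-F^*}\ge\frac\mu L\,q^{2M}\ge\sqrt\varepsilon\,\exp\big(-2M\sqrt{\mu/\alpha}\big).$$
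The right side exceeds $\varepsilon$ when $c\le1/33$. This proves (ii). ∎

Assumption 4 ensures that $M\ge2$ and $M-1=\Omega(Q(\lambda))$. We number jobs by the contacts at which they start. The arguments below hold for every outcome of the algorithm's coins.

*Proof of the lower bound in Theorem 4.2.* Use the *cyclic schedule*: the contacts are $1,\dots,N,1,\dots,N,\dots$, cut into rounds of $K$ contacts and epochs of $m$ rounds. An epoch has fewer than $2N$ contacts.

Whatever the server stores, job $u$ can use only vectors from jobs numbered at most $u-N$. Within $T$ epochs, a chain of dependent jobs therefore has length at most $2T$. We apply Lemma B.4 twice.

- Take $\lambda=L$, and let every $A_j$ contain all clients. The clients are identical, and one job raises the progress by at most $E$. So $T=\Omega(Q(L)/E)$.
- Take $\lambda=\delta$, and let the sets $A_j$ alternate between two disjoint sets of $\lfloor N/2\rfloor$ clients. One job now raises the progress by at most 1. So $T=\Omega(Q(\delta))$.

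Both bounds also apply to model aggregation. ∎

*Proof of Theorem 4.3(b).* Let $w=J+2K$, so that $N\ge16w$.

**Dependencies.** Job $u$ receives vectors from two sources: its client's previous job, and the jobs whose uploads were handed in during the preceding round. Call these jobs its *parents*. The uploads were handed in fewer than $2K$ contacts before $u$. Hence every parent $v$ satisfies
$$|u-v-N|\le w. \tag{5}$$

**Windows.** Put $\rho=\lfloor N/(8w)\rfloor\ge2$ and $\Gamma=\lceil(\rho-\frac12)N\rceil\ge N^2/(32w)$. Define windows of jobs
$$I_j=\{(j-1)\Gamma+1,\ \dots,\ (j-1)\Gamma+\lceil N/8\rceil\}.$$
The jobs in one window belong to distinct clients, since $N-J>N/8$. Let $A_j$ be the set of these clients, and apply Lemma B.4 with $\lambda=\delta$.

We claim that no job $u\in I_{j+1}$ descends from a job $v\in I_j$. For such a pair,
$$\big|u-v-(\rho-\tfrac12)N\big|\le N/8+\tfrac12<N/4 .$$
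So $u-v\le\rho N$, and $u-v$ is more than $N/4$ away from every multiple of $N$. By (5), a path of $h$ parent links from $u$ to $v$ would have $h\le\rho N/(N-w)\le2\rho$. It would then give $|u-v-hN|\le hw\le N/4$, a contradiction.

**Progress.** We show by induction on $j$ that any job holding a vector of progress at least $j$ lies in $I_j$ or descends from a job in $I_j$.

Among such a job and its ancestors, let $u$ be the earliest that holds progress at least $j$. By (iii), job $u$ raised the progress from $j-1$ to $j$, so its client belongs to $A_j$. Let $u'$ be that client's job in $I_j$.

Suppose that $u<u'$. For $j=1$ this is impossible, because $u'$ is the client's first job. For $j>1$, the induction hypothesis places $u$ in $I_{j-1}$ or among its descendants. Then $u'$, which descends from $u$, descends from $I_{j-1}$, contradicting the claim. Hence $u$ equals $u'$ or descends from it, which completes the induction.

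No vector of progress $M$ therefore exists during the first $(M-1)\Gamma$ contacts. By (ii), this proves part (b). ∎

*Proof of the lower bound on $T_{\rm model}$.* If $N\ge32K$, apply part (b) to the cyclic schedule, for which $J=0$. Dividing by $2N$ gives $\Omega(mQ(\delta))$ epochs. If $N<32K$, then $m\le32$ and the bound $\Omega(Q(\delta))$ suffices. The term $Q(L)/E$ was proved above. ∎

### B.4 Proof of Proposition 4.4

Split the clients into $m$ groups of size $K$. Schedule the groups in the order $1,\dots,m,m,\dots,1$, repeated forever, and let each sweep of $m$ rounds be an epoch. Write $g(t)$ for the group in round $t$.

Give the first, middle and last thirds of the groups the labels 1, 2 and 3. On $\mathbb R^3$, a client with label $c$ has $F_i(x)=\frac\mu2\|x\|^2-\zeta x_c$. Then $\|\nabla F_i-\nabla F\|\le\zeta$ and $x^*=\frac\zeta{3\mu}(1,1,1)$.

For $t>m$, let $t'$ be the previous round of group $g(t)$. It is the mirror image of $t$ about the last turn of the schedule. Hence $t-t'<2m$, and $g(t'-1)=g(t+1)$ whenever $t'>1$.

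**(a)** The vectors in $W_t$ are zero for $t\le m$. For $t>m$, they are formed from $W_{t'-1}$ and gradients of group $g(t)$. If $t'=1$, then $W_{t'-1}=0$. Otherwise $\{g(t'-1),g(t')\}=\{g(t),g(t+1)\}$.

By induction, $W_t$ is supported on the labels of $g(t)$ and $g(t+1)$. One of its three coordinates is therefore zero, and its error is at least $\frac\mu2\big(\frac\zeta{3\mu}\big)^2=\frac{\zeta^2}{18\mu}$.

**(b)** Put $a=\gamma\mu$ and $\beta=\gamma m\zeta$. For $t>m$,
$$W_t=W_{t-1}-a(W_{t'-1}-x^*)+\gamma\xi_t,$$
where $\|\xi_t\|\le\zeta$ and the $\xi_t$ sum to zero over each sweep. Let $\sigma_t=\gamma\sum_{m<s\le t}\xi_s$ and $y_t=W_t-x^*-\sigma_t$. Then $\|\sigma_t\|\le\beta$ and
$$y_t=y_{t-1}-a\,(y_{t'-1}+\sigma_{t'-1}).$$

For $t>4m$, let $Y_t$ be the largest value of $\|y_s\|$ over the preceding $4m$ rounds. Summing fewer than $2m$ increments gives $\|y_{t-1}-y_{t'-1}\|\le2ma(Y_t+\beta)$. Since $2ma\le\frac12$,
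$$\|y_t\|\le(1-a)Y_t+2ma^2(Y_t+\beta)+a\beta\le\Big(1-\frac a2\Big)Y_t+\frac32a\beta .$$
Thus $\max\{Y_t-3\beta,0\}$ shrinks by a factor $1-a/2$ every $4m$ rounds. It follows that $\limsup_t\|W_t-x^*\|\le3\beta+\beta$. ∎

### B.5 Proof of Theorem 5.1

**Upper bounds.** In a relay, every node that knows the message sends it in every round of the slot. If some node is uninformed at the start of a block, strong connectivity provides an edge leaving the informed set during that block. A slot of $s$ blocks therefore reaches at least $\min\{N,1+s\}$ nodes. The set reached depends only on the graphs, the source and the timing.

These are the conclusions of Lemma B.1 with $K=1$, $m=N$, and blocks in place of epochs. Since $k\le N<10m$, only sparse stages occur. The proofs of Lemma B.2 and Theorem 4.1 apply unchanged and give $O(BN\log^2N)$ expected rounds. Lemma B.3 then gives the optimization bound.

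**Lower bound.** Use a fixed undirected path whose edges are present only in the last round of each block. In Lemma B.4, take $\lambda=\delta$, and let $A_j$ alternate between the first and the last $\lceil N/4\rceil$ nodes. These two sets are at distance at least $N/4$.

Progress $j$ is created only in $A_j$, and it must reach $A_{j+1}$ before progress $j+1$ can be created. Vectors cross at most one edge per block. Reaching progress $M$ therefore takes at least $(M-1)BN/4=\Omega(BN\,Q(\delta))$ rounds. ∎
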